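# Block diagonal Lyapunov conditions are exact for linear delay systems with drifting time bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies linear systems whose delays are counted on separate time bases, as in two dimensional models of TCP/AQM. The clocks may drift: their rates are arbitrary measurable functions within a prescribed distance of one. We prove that the block diagonal Lyapunov inequality of Roesser theory, which is conservative for constant delays, then becomes necessary.

For given delays, exponential stability in $L^2$ survives every sufficiently small drift if and only if the characteristic roots lie in the open left half plane and the feedthrough matrix satisfies this inequality. The $L^2$ gain is bounded uniformly over all delays and all sufficiently small drifts if and only if the delay-free part is Hurwitz and its frequency response satisfies the inequality at every frequency, infinity included. Both results cover retarded and neutral systems.

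For loops made only of delay lines, we characterize uniform exponential stability in every $L^p$, $1\le p<\infty$, for drifts slightly beyond any prescribed bound. For these loops we also give an exact LMI for static gain synthesis under small drift.

The proofs rest on the fact that delays with arbitrarily small drift can imitate any finite family of noncommuting unitary matrices. Two scenarios with two clocks show that drift can reduce an infinite gain margin to a finite one.

## 1. Introduction

A TCP source and a router do not share a clock. Belamfedel Alaoui et al. (2022) built a fluid model for Active Queue Management (AQM) on this observation, and suggested treating any interconnection of subsystems with their own time bases in the same way. Their linearized model is a two dimensional (2D) system of the type introduced by Roesser (1975), with one delay per direction. They analyze it with the sum of a horizontal and a vertical functional. This gives sufficient linear matrix inequalities (LMIs) with block diagonal unknowns.

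The block diagonal structure is usually regarded as a source of conservatism. Anderson et al. (1986) showed that a stable discrete Roesser model with matrix $M$ need not admit a block diagonal $P>0$ with
$$M^*PM-P<0. \tag{1}$$
Exact 2D tests therefore use richer certificates (Bliman, 2002; Bachelier et al., 2016). For constant delays, (1) is conservative as well. Robustness to small delay errors (Hale and Verduyn Lunel, 1993, Ch. 9) and delay-independent stability (Chen and Latchman, 1995) are governed by the weaker condition
$$\rho_0(M):=\max_{|z_1|=\dots=|z_d|=1}\rho\big(M\,\mathrm{diag}(z_iI)\big)<1. \tag{2}$$

Inequality (1) and its frequency-dependent form are known to be necessary when the uncertainty ranges over *all* norm-bounded time-varying operators (Megretski and Treil, 1993; Shamma, 1994; Paganini, 1996), or over all slowly varying ones (Poolla and Tikku, 1995). A varying delay is a very special operator, since it cannot reorder, mix or rescale the values of a signal. For varying delays, such conditions are used as sufficient tests (Kao and Rantzer, 2007; Fridman, 2008).

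The same conditions appear for quasilinear transport networks. There, (1) is the sufficient condition of Coron et al. (2008). Coron and Nguyen (2015) gave an $L^p$ analogue and showed that stability depends on the norm. Constant clock offsets are treated by Wakaiki et al. (2016).

**Motivation:** A model with several time bases should tell us when the physical loop tolerates clocks that wander relative to each other. We answer this question with necessary and sufficient conditions, and the answer is (1) rather than (2).

- Theorem 8 treats given delays and small drift. When the condition fails strictly, one set of clocks with arbitrarily small drift produces an unbounded solution.
- Theorem 10 treats gain bounds that are uniform over all delays, under small drift.
- Theorem 13 treats pure delay loops, for any drift bound below one and any $L^p$ norm with $1\le p<\infty$.
- Corollary 15 solves static gain synthesis for pure delay loops under small drift.

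Sufficiency follows from standard arguments. The contribution is necessity, which to our knowledge is new also for ordinary systems with slowly varying delays.

**Notation:** Vectors of $\mathbb C^m$ and matrices with $m$ rows are split into $d$ row blocks of sizes $m_i$, written $Y=\mathrm{col}(Y_i)$. The set $\mathcal P$ consists of the positive definite block diagonal matrices with these block sizes. For matrices, $|\cdot|$ is the Frobenius norm, $\|\cdot\|$ the operator norm and $\rho$ the spectral radius. For signals, $\|\cdot\|$ is the $L^2$ norm. We put
$$\nu(M)=\inf_{P\in\mathcal P}\|P^{1/2}MP^{-1/2}\|.$$
Thus $\nu(M)<1$ means that (1) has a solution $P\in\mathcal P$, which can be taken real if $M$ is real. The imaginary unit is $\mathrm j$. The constants $c$ and $c_N$ may change from line to line. A real operator between $L^2$ spaces keeps its norm when it acts columnwise on complex matrix-valued signals, so we use such signals freely.

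## 2. Delay systems with several time bases

### 2.1 Limitation of the two dimensional model

The linear closed loop of Belamfedel Alaoui et al. (2022) is
$$\begin{bmatrix}\partial x^h/\partial t_1\\ \partial x^v/\partial t_2\end{bmatrix}=\mathbb A\begin{bmatrix}x^h\\x^v\end{bmatrix}+\mathbb A_\tau\begin{bmatrix}x^h(t_1-\tau_1,t_2)\\x^v(t_1,t_2-\tau_2)\end{bmatrix}. \tag{3}$$
On the plane $(t_1,t_2)$ the two shifts commute. A physical system visits only one path $t\mapsto(t_1(t),t_2(t))$ of this plane. If the path is not straight, waiting $\tau_1$ on the first clock and then $\tau_2$ on the second generally differs from waiting in the opposite order. Model (3) does not see this difference.

### 2.2 Dynamics along drifting clocks

Let $0\le\varepsilon<1$. *Clocks of drift at most $\varepsilon$* are Lipschitz functions $t_1,\dots,t_d:\mathbb R\to\mathbb R$ whose rates $r_i=\dot t_i$ satisfy $|r_i-1|\le\varepsilon$ almost everywhere. The rates may vary arbitrarily fast within this bound.

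Line $i$ delays its signal by $\tau_i>0$ units of clock $i$. What leaves it at time $t$ entered at the time $f_i(t)$ defined by
$$t_i(t)=t_i(f_i(t))+\tau_i,\qquad\text{so that}\qquad r_i(t)=r_i(f_i(t))\,\dot f_i(t). \tag{4}$$
We consider the real system
$$(\mathcal S):\quad\begin{cases}\dot x=R(t)(Ax+Bw)+e_0,\\ y=Cx+Dw+e_1,\\ w_i(t)=y_i(f_i(t)),\quad i=1,\dots,d.\end{cases}$$
Here $x\in\mathbb R^n$, $y,w\in\mathbb R^m$, $R=\mathrm{diag}(r_iI_{n_i})$ with $\sum n_i=n$, and $e=(e_0,e_1)$ is an input. The last equation is abbreviated $w=Wy$.

The choice $d=2$ and $(A,B,C,D)=(\mathbb A,\mathbb A_\tau,I,0)$ gives the counterpart of (3) along a clock path. The choice $n=0$ gives the *pure delay loop* $y=Dw$.

The state at time $t$ consists of $x(t)$ and the contents of the lines. Its norm is given by
$$\mathcal N(t)^2=|x(t)|^2+\sum_i\int_{f_i(t)}^t|y_i(s)|^2ds.$$
The method of steps gives a unique solution. For fixed delays and a fixed horizon, this solution is bounded linearly by $\mathcal N(0)+\|e\|$, uniformly over clocks of drift at most $1/2$. We write
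$$G(s)=D+C(sI-A)^{-1}B,\qquad E(s)=\mathrm{diag}(e^{-s\tau_i}I_{m_i}),$$
$$\chi(s)=\det\begin{bmatrix}sI-A&-BE(s)\\-C&I-DE(s)\end{bmatrix}.$$

*Remark 1.* A pure delay loop is the transport network $\partial_tz_i+r_i(t)\partial_\xi z_i=0$, $0<\xi<\tau_i$, with the boundary condition $\mathrm{col}(z_i(t,0))=D\,\mathrm{col}(z_i(t,\tau_i))$. Drift is then a variation of the transport speeds in time.

### 2.3 Problem definition

**Problem 1:** Find necessary and sufficient conditions for $(\mathcal S)$ to remain stable under drift, for given delays and for arbitrary delays.

**Problem 2:** For a pure delay loop with a control input, decide whether some static gain achieves stability under small drift, and compute one.

We use the following known facts.

**Lemma 2.**

(a) (Vesentini, 1968.) If a square matrix $T(z)$ is affine in $z\in\mathbb C$, the maximum of $\rho(T(z))$ over $|z|\le1$ is attained on $|z|=1$.

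(b) (Matrix Fejér–Riesz theorem.) A matrix trigonometric polynomial that is positive definite on $|z|=1$ equals $S(z)^*S(z)$ there, for a matrix polynomial $S$ that is invertible on $|z|\le1$.

(c) (Hardy–Littlewood inequality.) Let $\mu$ be a finite positive measure on $\mathbb R$ and $\delta>0$. The points lying in some compact interval $J$ with $\mu(J)>\delta|J|$ form a set of Lebesgue measure at most $2\mu(\mathbb R)/\delta$.

## 3. Drifting delays imitate unitary matrices

A single unitary matrix $U$ is easy to imitate: shifting the word $I,U,U^2,\dots$ by one place multiplies its letters by $U$. The next lemma gives one word that serves several noncommuting matrices at once, after a few letters are deleted.

**Lemma 3.** Let $U_1,\dots,U_k$ belong to a closed group $\mathbb G$ of unitary matrices, and let $\eta>0$. There exist a word $g_1,\dots,g_q$ in $\mathbb G$, sets $I_i\subset\{1,\dots,q\}$ with at least $(1-\eta)q$ elements, and strictly increasing maps $\varphi_i:I_i\to\{1,\dots,q\}$ such that
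$$\|g_{\varphi_i(a)}-U_ig_a\|\le\eta\qquad(a\in I_i,\ i=1,\dots,k). \tag{5}$$

*Proof.* Cover $\mathbb G$ by $p$ balls of radius $\eta$ with centers in $\mathbb G$. Choose $K$ with $k(1-1/p)^K\le\eta/2$, and then $L\ge2$ with $K/L\le\eta/2$.

Start with $q=1$, $g_1=I$ and $\varphi_i(1)=1$. Call a pair $(i,a)$ with $a\in I_i$ *bad* if (5) fails. We perform the following substitution $K$ times.

To each bad pair attach $g_{\varphi_i(a)}^{-1}U_ig_a\in\mathbb G$. One of the balls, with center $\sigma$, contains the elements attached to at least a fraction $1/p$ of the bad pairs. Call those pairs *selected*. Replace every letter $g_a$ by the block
$$g_a,\ g_a\sigma,\ \dots,\ g_a\sigma^{L-1}.$$
Index the new word lexicographically by $(a,b)$, $0\le b<L$. For $a\in I_i$, define the new map by
$$(a,b)\mapsto\begin{cases}(\varphi_i(a),b+1),\quad b\le L-2,&\text{if }(i,a)\text{ is selected},\\(\varphi_i(a),b),\quad b\le L-1,&\text{otherwise.}\end{cases}$$
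This map is strictly increasing. In the first case
$$\|g_{\varphi_i(a)}\sigma^{b+1}-U_ig_a\sigma^b\|=\|\sigma-g_{\varphi_i(a)}^{-1}U_ig_a\|\le\eta.$$
In the second case the distance in (5) is unchanged.

Hence the number of bad pairs divided by $q$ is multiplied by at most $1-1/p$, while each $|I_i|/q$ decreases by at most $1/L$. After $K$ substitutions there are at most $\eta q/2$ bad pairs, and $|I_i|\ge(1-\eta/2)q$. Deleting the bad pairs finishes the proof. $\square$

*Remark 4.* Lemma 3 is a finite counterpart of a result on Kakutani equivalence: ergodic compact group extensions of zero-entropy loosely Bernoulli systems are loosely Bernoulli (see Katok, 1977; Ornstein et al., 1982). The idea of comparing words by monotone matchings comes from that theory.

The next lemma turns a matching into a change of time with slope close to one.

**Lemma 5.** Let $\Omega\subset[0,1]$ be a finite union of disjoint intervals of total length at least $1-\eta$. Let $\varphi:\Omega\to[0,1]$ be strictly increasing, and a translation on each interval. For $0<\delta<1$ there is an increasing Lipschitz homeomorphism $\psi$ of $[0,1]$ with $|\psi'-1|\le\delta$ that agrees with $\varphi$ outside a set of measure at most $5\eta/\delta$.

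*Proof.* Extend $u=\varphi-\mathrm{id}$ to a step function on $\mathbb R$ that vanishes outside $[0,1]$ and takes a neighboring value on each gap of $\Omega$. Its jump across a gap, possibly an empty one, is the difference between the lengths of the corresponding gaps of $\varphi(\Omega)$ and $\Omega$. So the measure $|du|$ has mass at most $2\eta$.

By Lemma 2(c), every $\xi$ outside a set $Z$ of measure at most $4\eta/\delta$ satisfies $|u(\xi)-u(\xi')|\le\delta|\xi-\xi'|$ for all real $\xi'$. The function equal to $u$ on $(0,1)\setminus Z$, and to zero at $0$ and $1$, is therefore $\delta$-Lipschitz. Extend it to a $\delta$-Lipschitz function $\tilde u$ on $[0,1]$ and put $\psi=\mathrm{id}+\tilde u$. Then $\psi=\varphi$ almost everywhere on $\Omega\setminus Z$. $\square$

**Proposition 6.** Let $U_1,\dots,U_d$ be unitary matrices, $0<\delta<1$ and $\eta>0$. There exist an integer $q$, a unitary-valued function $F$ that is constant on each interval $[(a-1)/q,a/q)$, and increasing Lipschitz homeomorphisms $\psi_i$ of $[0,1]$ with $|\psi_i'-1|\le\delta$, with the following property. For every integer $h$, the function $F_h(\xi)=e^{2\pi\mathrm jqh\xi}F(\xi)$ satisfies
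$$\int_0^1\|F_h(\psi_i(\xi))-U_iF_h(\xi)\|^2d\xi\le\eta^2,\qquad i=1,\dots,d. \tag{6}$$

*Proof.* Apply Lemma 3 with a tolerance $\eta_0$, and let $F=g_a$ on the $a$th interval. Apply Lemma 5 to the map that translates interval $a\in I_i$ onto interval $\varphi_i(a)$.

Where $\psi_i$ agrees with this map, it translates by a multiple of $1/q$. The exponential factor is then unchanged, and the integrand is at most $\eta_0^2$. Elsewhere the integrand is at most $4$. The integral is thus at most $\eta_0^2+20\eta_0/\delta$, which is below $\eta^2$ for small $\eta_0$. $\square$

The matrices to be imitated come from the failure of (1). The duality step below is the usual one for structured uncertainty (see Paganini, 1996).

**Lemma 7.** Let $M\in\mathbb C^{m\times m}$ satisfy $\nu(M)\ge1$, and let $k_1,\dots,k_d$ be positive integers. There exist $\lambda\ge1$, unitary $U_i\in\mathbb C^{m\times m}$ and a nonzero $Y\in\mathbb C^{m\times m}$ such that
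$$Y=M\,\mathrm{col}(\lambda^{-k_i}Y_iU_i). \tag{7}$$
If $\nu(M)>1$, one can take $\lambda>1$.

*Proof.* The convex cone $\{M^*PM-P:P\in\mathcal P\}$ contains no negative definite matrix. By separation, there is a nonzero $Z\ge0$ with $\mathrm{tr}\,Z(M^*PM-P)\ge0$ for all $P\in\mathcal P$. Thus each diagonal block of $MZM^*-Z$ is positive semidefinite.

With $X=Z^{1/2}$, this reads $(MX)_i(MX)_i^*\ge X_iX_i^*$. Hence $X_i=(MX)_i\Theta_i$ for some contractions $\Theta_i$. In particular $MX\ne0$, and $MX$ is a fixed point of the linear map
$$T_\Theta:\ Y\mapsto M\,\mathrm{col}(Y_i\Theta_i).$$

Take singular value decompositions of the $\Theta_i$ and regard the singular values as variables in the unit disc. By Lemma 2(a), they can be moved to the unit circle one at a time without lowering the spectral radius. This gives unitary $U_i$ with $\rho(T_U)\ge1$. If $\nu(M)>1$, the same argument for $M/\nu(M)$ gives $\rho(T_U)>1$.

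Now replace $U_i$ by $\lambda^{-k_i}U_i$. The spectral radius is continuous in $\lambda$ and tends to zero as $\lambda\to\infty$. It therefore equals one for some $\lambda\ge1$, with $\lambda>1$ in the strict case. Multiplying all $U_i$ by a common phase makes $1$ an eigenvalue. $\square$

It remains to realize prescribed maps $f_i$ by clocks. Fix $\Delta>0$ and call $[l\Delta,(l+1)\Delta]$ *slot* $l$. Suppose that $t_i$ is given on $(-\infty,0]$ with $t_i(0)-t_i(-k_i\Delta)=\tau_i$. Suppose also that $f_i$ is increasing, bi-Lipschitz, and maps each slot $l\ge0$ onto slot $l-k_i$. Then (4) defines $t_i$ recursively on $[0,\infty)$. Its rate at $t$ is an initial rate multiplied by the slopes of $f_i$ along the backward orbit of $t$.

## 4. Exact conditions for stability analysis and feedback gain synthesis

### 4.1 Stability analysis for given delays

**Theorem 8.** Given positive delays $\tau_1,\dots,\tau_d$, the following statements about $(\mathcal S)$ with $e=0$ are equivalent.

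(i) There is $\varepsilon>0$ such that, for all clocks of drift at most $\varepsilon$, $\mathcal N(t)$ decays exponentially along every solution.

(ii) There are $\varepsilon,\gamma,c>0$ such that $\mathcal N(t)\le ce^{-\gamma t}\mathcal N(0)$ for all clocks of drift at most $\varepsilon$ and all solutions.

(iii) $\chi$ has no zero in $\operatorname{Re}s\ge0$, and $D^TPD-P<0$ for some real $P\in\mathcal P$.

Moreover, if $\nu(D)>1$, then for every $\varepsilon>0$ there are clocks of drift at most $\varepsilon$ and a solution with $\limsup_{t\to\infty}t^{-1}\log\mathcal N(t)>0$.

*Proof.* Clearly (ii) implies (i).

**(i) implies (iii).** A zero of $\chi$ with $\operatorname{Re}s\ge0$ gives a nondecaying solution for the clocks $t_i(t)=t$. So assume $\nu(D)\ge1$, and fix $0<\varepsilon\le1/2$.

Choose $\Delta>0$ and positive integers $k_i$ so that $\bar r_i=\tau_i/(k_i\Delta)$ satisfies $|\bar r_i-1|\le\varepsilon/2$. Take $\lambda$, $U_i$ and $Y$ from Lemma 7 with $M=D$.

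Choose pairwise disjoint intervals $J_1,J_2,\dots$ in $[0,1]$. For each $N$, choose $\delta_N$ so that $\bar r_i(1\pm\delta_N)^N\in[1-\varepsilon,1+\varepsilon]$. Apply Proposition 6 with $\delta_N$ and a tolerance $\eta_N$ to be fixed below. Transfer the resulting functions affinely to $J_N$, and call them $\psi_i^N$ and $F_h^N$. Define
$$f_i((l+\xi)\Delta)=(l-k_i+\psi_i^N(\xi))\Delta\qquad\text{for }\xi\in J_N,\ 0\le l<N,$$
and $f_i(t)=t-k_i\Delta$ at all other $t\ge0$.

Put $t_i(t)=\bar r_it$ for $t\le0$ and extend by (4). A backward orbit that starts in a copy of $J_N$ stays in copies of $J_N$, so it meets at most $N$ slopes different from one. The drift is therefore at most $\varepsilon$.

Let $\Phi(t)$ map the initial state to the state at time $t$ for these clocks. We show that the $\eta_N$ can be chosen so that
$$\|\Phi(N\Delta)\|\ge\lambda^N/2\qquad\text{for all }N. \tag{8}$$
For all integers $l$, put
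$$\hat y((l+\xi)\Delta)=\lambda^lYF_h^N(\xi)\quad(\xi\in J_N),\qquad \hat y=0\text{ elsewhere}.$$
Let $\hat w=W\hat y$, and let $\hat x$ solve $\dot{\hat x}=R(A\hat x+B\hat w)$ with $\hat x(0)=0$. By (6) and (7),
$$\|\hat y-D\hat w\|_{L^2(0,N\Delta)}\le c_N\eta_N|J_N|^{1/2}.$$

The clocks do not depend on $h$. As $h\to\infty$, $\hat y$ tends weakly to zero in $L^2$ on bounded intervals, and so does $\hat w$. The map $\hat w\mapsto\hat x$ is compact, so $\hat x\to0$ uniformly on $[0,N\Delta]$. For large $h$, the pair $(\hat x,\hat y)$ thus solves $(\mathcal S)$ on this interval with an input of norm at most $c_N\eta_N|J_N|^{1/2}$.

At time $N\Delta$, this pair differs from the unforced solution with the same initial state by at most $c_N\eta_N|J_N|^{1/2}$. The constant $c_N$ does not depend on the clocks or on the tolerances.

Since $F_h^N$ is unitary, $|Y_iF_h^N|=|Y_i|$. Hence the initial state has norm $c|J_N|^{1/2}$ with a fixed $c>0$, and the contents of the lines for $\hat y$ at time $N\Delta$ have exactly $\lambda^N$ times that norm. Taking $\eta_N$ small gives (8).

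By (8) and the uniform boundedness principle, some solution satisfies
$$\limsup_{N\to\infty}N\lambda^{-N}\mathcal N(N\Delta)=\infty.$$
This contradicts (i). When $\nu(D)>1$ we have $\lambda>1$, which proves the last assertion.

**(iii) implies (ii).** Scaling $y$ and $w$ by $P^{1/2}$ commutes with $W$, so we may assume $\|D\|<1$. Subtract from $x$ a cutoff function times $x(0)$, and move the initial contents of the lines into $e$. This gives a system with zero initial state and an input of bounded support with $\|e\|\le c\mathcal N(0)$.

Use the norms $\|v\|_\gamma=\|e^{\gamma t}v\|_{L^2(0,T)}$ for signals that vanish on $t<0$. The constants below do not depend on $T$. Let $W_0$ be the delay operator for the clocks $t_i(t)=t$. Both $W$ and $W_0$ have norm at most $1+O(\varepsilon+\gamma)$. For small $\varepsilon$ and $\gamma$, the operators $H=W(I-DW)^{-1}$ and $H_0=W_0(I-DW_0)^{-1}$ are therefore bounded, and
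$$H-H_0=(I-WD)^{-1}(W-W_0)(I-DW_0)^{-1}.$$

Since $|f_i(t)-(t-\tau_i)|\le2\varepsilon\tau_i$, we have $\|(W-W_0)v\|_\gamma\le c\varepsilon\|\dot v\|_\gamma$. Also $W_0$ commutes with differentiation. Hence
$$\dot x=Ax+BH_0Cx+\tilde e,\qquad\|\tilde e\|_\gamma\le c\|e\|_\gamma+c\varepsilon(\|x\|_\gamma+\|\dot x\|_\gamma).$$

By the assumption on $\chi$, the matrix $sI-A-BE(s)(I-DE(s))^{-1}C$ is invertible on $\operatorname{Re}s\ge0$. It equals $sI+O(1)$ on a slightly larger half plane. Its inverse is thus bounded by $c/(1+|s|)$ on $\operatorname{Re}s\ge-\gamma$ for a small $\gamma>0$. Consequently $\|x\|_\gamma+\|\dot x\|_\gamma\le c\|\tilde e\|_\gamma$.

For small $\varepsilon$ we obtain $\|x\|_\gamma+\|\dot x\|_\gamma+\|y\|_\gamma\le c\mathcal N(0)$ for every $T$, which gives (ii). $\square$

*Remark 9.* For (3) we have $D=0$, and $\chi$ is the 2D characteristic function restricted to $s_1=s_2$. If that function has no zero with $\operatorname{Re}s_1,\operatorname{Re}s_2\ge0$, the physical loop therefore tolerates some drift. The resulting tolerance depends on the delays. The next theorem decides when uniform bounds exist.

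### 4.2 Stability analysis for arbitrary delays

**Theorem 10.** The following statements are equivalent.

(i) There are $\varepsilon>0$ and $\Gamma<\infty$ such that, for all positive delays and all clocks of drift at most $\varepsilon$, the solutions of $(\mathcal S)$ with zero initial state satisfy $\|(x,y)\|\le\Gamma\|e\|$.

(ii) $A$ is Hurwitz, and for every $\omega\in[0,\infty]$ there is $P_\omega\in\mathcal P$ with
$$G(\mathrm j\omega)^*P_\omega G(\mathrm j\omega)-P_\omega<0. \tag{9}$$

*Proof.* Let $\mathcal G$ be the operator $w\mapsto Cx+Dw$, where $\dot x=R(Ax+Bw)$ and $x(0)=0$. If $A$ is Hurwitz and the drift is at most a small $\varepsilon$, the small gain theorem gives
$$\|\mathcal G-G\|\le c\varepsilon. \tag{10}$$

**(i) implies (ii).** Take $t_i(t)=t$ and $\tau_i=\tau$. Then $w=0$ on $[0,\tau]$. Letting $\tau\to\infty$ shows that $\dot x=Ax+e_0$ has finite gain, so $A$ is Hurwitz.

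Suppose $\nu(G(\mathrm j\omega))\ge1$. Take $\lambda$, $U_i$ and $Y$ from Lemma 7 with $M=G(\mathrm j\omega)$ and all $k_i=1$. Put $X=\mathrm{col}(\lambda^{-1}Y_iU_i)$, so that $Y=G(\mathrm j\omega)X$.

Fix $N$, and apply Proposition 6 with small $\delta$ and $\eta$. Let all delays equal $\tau$. Define
$$f_i((l+\xi)\tau)=(l-1+\psi_i(\xi))\tau\qquad(0\le l<N,\ 0\le\xi\le1),$$
and $f_i(t)=t-\tau$ afterwards. With $t_i(t)=t$ for $t\le0$, these maps come from clocks of drift at most $(1+\delta)^N-1$.

For $t=(l+\xi)\tau$ with $l<N$, put
$$\hat y(t)=\lambda^lYF_h(\xi)\,\mathbf 1_{l\ge0},\qquad w^\circ(t)=\lambda^lXF_h(\xi)\,\mathbf 1_{l\ge1}.$$
Norms are now taken on $[0,N\tau]$. The signal $\hat y-G(\mathrm j\omega)w^\circ$ is supported in slot $0$ and has norm $|Y|\sqrt\tau$. By (6), $\|W\hat y-w^\circ\|\le c_N\eta\sqrt\tau$.

We claim that $h$ and $\tau$ can be chosen to make $\|Gw^\circ-G(\mathrm j\omega)w^\circ\|/\sqrt\tau$ arbitrarily small.

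- If $0<\omega<\infty$, take $\tau=2\pi qh/\omega$ and $h\to\infty$. If $\omega=0$, take $h=0$ and $\tau\to\infty$. In both cases $w^\circ$ is $e^{\mathrm j\omega t}$ times a step function with at most $qN$ jumps. Each jump causes a transient whose norm is bounded independently of $\tau$.
- If $\omega=\infty$, take $\tau=1$ and $h\to\infty$. Then $w^\circ$ tends weakly to zero, and $G-D$ is compact on $L^2(0,N)$.

The input $e_0=0$, $e_1=\hat y-\mathcal GW\hat y$ on $[0,N\tau]$ produces $y=\hat y$ there. By (10) and the preceding estimates,
$$\|e\|\le\big(|Y|+c_N(\eta+\delta)+o(1)\big)\sqrt\tau,\qquad\|\hat y\|\ge|Y|\sqrt{N\tau}.$$
Taking $\delta$ and $\eta$ small makes the drift at most $\varepsilon$ and gives $\Gamma\ge\sqrt N/2$. Since $N$ is arbitrary, (i) fails.

**(ii) implies (i).** By conjugation, (9) is solvable at every point of the circle $\mathbb R\cup\{\infty\}$. It is strict and linear in $P_\omega$, so a partition of unity gives a continuous solution. Approximate that solution by a block diagonal trigonometric polynomial in $z=(1-\mathrm j\omega)/(1+\mathrm j\omega)$.

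Lemma 2(b), applied to each block, gives a block diagonal rational $S(s)$ such that $S$ and $S^{-1}$ are proper and stable, and $\|SGS^{-1}\|_\infty<1$.

We use a swapping argument as in Kao and Rantzer (2007). Let $\dot\zeta=A'\zeta+B'v$ be a stable state equation for block $i$ of $S^{-1}$. Then $\tilde\zeta=\zeta\circ f_i$ satisfies
$$\dot{\tilde\zeta}=A'\tilde\zeta+B'(v\circ f_i)+(\dot f_i-1)(\dot\zeta\circ f_i).$$
By (4), $|\dot f_i-1|\le4\varepsilon$ for $\varepsilon\le1/2$. Hence $\|WS^{-1}-S^{-1}W\|\le c\varepsilon$ and $\|W\|\le1+c\varepsilon$, independently of the delays. Together with (10), this gives
$$\|S\mathcal GWS^{-1}\|\le\|SGS^{-1}\|_\infty+c\varepsilon<1$$
for small $\varepsilon$.

The loop reads $y=\mathcal GWy+\tilde e$ with $\|\tilde e\|\le c\|e\|$, and all operators are causal. The small gain theorem bounds $y$, and then $x$, uniformly. $\square$

*Remark 11.* Both theorems hold, with the same proofs, for ordinary time-varying delays. Take $R=I$ and $w_i(t)=y_i(t-h_i(t))$ with $|\dot h_i|\le\varepsilon$. Require $|h_i-\tau_i|\le\varepsilon$ in Theorem 8, and $\inf h_i>0$ in Theorem 10. Sufficiency uses only these bounds, and clocks of small enough drift produce such delays.

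*Remark 12.* For one line, or for at most three scalar lines, $\nu=\rho_0$ (Packard and Doyle, 1993). In these cases the constant-delay criteria remain valid under small drift. This includes a loop with one scalar forward path and one scalar return path.

### 4.3 Stability analysis for a prescribed drift

For pure delay loops, a sum of functions, one per time base, remains an exact certificate when the drift is not small. Put $\mathcal N_p(t)^p=\sum_i\int_{f_i(t)}^t|y_i(s)|^pds$.

**Theorem 13.** Given positive delays, $1\le p<\infty$ and $0\le\varepsilon<1$, the following statements about the loop $y=Dw$ are equivalent.

(i) There are $\varepsilon'\in(\varepsilon,1)$ and $c,\gamma>0$ such that $\mathcal N_p(t)\le ce^{-\gamma t}\mathcal N_p(0)$ for all clocks of drift at most $\varepsilon'$ and all solutions.

(ii) There are continuous positive definite functions $V_i$ on $\mathbb R^{m_i}$, positively homogeneous of degree $p$, such that
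$$\sum_ir_i\big[V_i((Dw)_i)-V_i(w_i)\big]<0\qquad\text{for all }w\ne0,\ r\in[1-\varepsilon,1+\varepsilon]^d. \tag{11}$$

*Proof.* Assume (ii). By compactness, (11) persists for some $\varepsilon'>\varepsilon$ when $V_i((Dw)_i)$ is multiplied by $e^{\gamma\tau_i}$ with a small $\gamma>0$. Define
$$V(t)=\sum_i\int_{f_i(t)}^te^{\gamma(\tau_i+t_i(s)-t_i(t))}V_i(y_i(s))\,r_i(s)\,ds.$$
This functional is comparable to $\mathcal N_p^p$. By (4), almost everywhere,
$$\dot V\le\sum_ir_i\big[e^{\gamma\tau_i}V_i(y_i)-V_i(w_i)\big]-\gamma(1-\varepsilon')V\le-\gamma(1-\varepsilon')V.$$
This gives (i). The converse is proved in Appendix A. $\square$

*Remark 14.* For scalar lines, replacing $V_i(u)$ by $V_i(u)+V_i(-u)$ gives a multiple of $|u|^p$. With $\varepsilon=0$, (11) then says that some positive diagonal scaling of $D$ has $\ell^p$ operator norm below one. This is the sufficient condition of Coron and Nguyen (2015). By Remark 1, it is also necessary for a linear transport network to be uniformly exponentially stable in $L^p$ under small time variations of its speeds.

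### 4.4 Feedback control synthesis

**Corollary 15.** Consider $y=Dw+B_uu$ with given delays. A gain $u=Kw$ that gives exponential stability in $L^2$ under all sufficiently small drifts exists if and only if there are a real $Q\in\mathcal P$ and a real matrix $V$ with
$$\begin{bmatrix}Q&(DQ+B_uV)^T\\DQ+B_uV&Q\end{bmatrix}>0. \tag{12}$$
The gains with this property are exactly the matrices $K=VQ^{-1}$ obtained from (12).

*Proof.* Put $M=D+B_uK$. Inequality (1) implies that $I-ME(s)$ is invertible on $\operatorname{Re}s\ge0$. By Theorem 8, $K$ therefore has the stated property if and only if (1) holds for some real $P\in\mathcal P$. With $Q=P^{-1}$ and $V=KQ$, a Schur complement turns (1) into (12). $\square$

## 5. Examples

Take two clocks, $m_1=m_2=2$, and
$$D_\kappa=\left[\begin{array}{cc|cc}0&\kappa&0&-\kappa\\0&0&1&0\\\hline0&\kappa&0&-\kappa\\1&0&0&0\end{array}\right],\qquad\kappa>0.$$
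A signal passes through the two lines in both orders, and $\kappa$ times the difference is fed back.

Let $\mu\ne0$ be an eigenvalue of $Y\mapsto D_\kappa\mathrm{col}(Y_iU_i)$, and let $a$ be the first row of an eigenvector. The other rows are $\mu^{-1}aU_2$, $a$ and $\mu^{-1}aU_1$, and the eigenvalue equation reduces to
$$\mu^2a=\kappa\,a\,(U_2U_1-U_1U_2).$$
For scalars $U_i=z_i$ this has no nonzero solution. So $D_\kappa\mathrm{diag}(z_1I,z_2I)$ is nilpotent for all $z_1,z_2$, and $\rho_0(D_\kappa)=0$.

Anticommuting unitaries give $|\mu|^2=2\kappa$. Since $|\mu|\le\nu(D_\kappa)$ for unitary $U_i$, we get $\nu(D_\kappa)\ge\sqrt{2\kappa}$. Conversely, $P=\mathrm{diag}(1,2\kappa,1,2\kappa)$ satisfies $D_\kappa^TPD_\kappa\le2\kappa P$. Hence $\nu(D_\kappa)=\sqrt{2\kappa}$.

**Scenario A: the pure delay loop $y=D_\kappa w$.** For any constant clock rates and any $\kappa$, every solution vanishes in finite time. By Theorem 8, the loop tolerates small drift if and only if $\kappa<1/2$. For $\kappa>1/2$, arbitrarily small drift produces an unbounded solution.

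**Scenario B: model (3) with $\mathbb A=-I$ and $\mathbb A_\tau=D_\kappa$.** By nilpotency, the 2D characteristic function is $(s_1+1)^2(s_2+1)^2$ for all $\kappa$ and all delays. Here $G(s)=D_\kappa/(s+1)$. By Theorem 10, the physical loop has a gain bound uniform over delays and small drifts if and only if $\kappa<1/2$.

## 6. Conclusion

With constant rates, the delays of different time bases commute, and the spectral condition (2) governs robustness. With any nonzero drift they can imitate arbitrary unitary matrices, and the block diagonal inequality (1) takes its place. For the robustness properties in Theorems 8 and 10, no refinement of the Lyapunov functional can improve on this condition.

Three questions remain open. Theorem 13 treats a prescribed drift only for pure delay loops. When (9) fails at a finite frequency, Theorem 10 shows that the gains are unbounded over a family of delays and clocks, but not that one member is unstable. Finally, the clocks constructed here vary on many scales, and we have not determined the effect of a bound on $\dot r_i$.

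## Appendix A. Necessity in Theorem 13

Assume that (ii) fails. Fix $\varepsilon<\varepsilon_1<\varepsilon_2<\varepsilon'<1$ and an integer $N$. We construct clocks of drift at most $\varepsilon'$ and a solution with
$$\mathcal N_p((N+1)\Delta)\ge c\,\mathcal N_p(0)>0,$$
where $\Delta$ and $c$ do not depend on $N$. This contradicts (i).

**Step 1: a balanced measure.** Regard the left sides of (11) as continuous functions on the compact set $\{|w|=1\}\times[1-\varepsilon,1+\varepsilon]^d$. They form a convex cone that contains no strictly negative function. By the Hahn–Banach and Riesz theorems, there is a probability measure $\mu$ for which they all have nonnegative integral. Letting the $V_k$ with $k\ne i$ tend to zero gives
$$\int r_iV(w_i)\,d\mu\le\int r_iV((Dw)_i)\,d\mu,\qquad i=1,\dots,d, \tag{A.1}$$
for every continuous $V\ge0$ that is positively homogeneous of degree $p$. This is an inequality between two finite measures on the unit sphere of $\mathbb R^{m_i}$. It therefore extends to all such Borel functions $V$ with $V(0)=0$.

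**Step 2: a finite list of events.** An *event* $(v,r,\ell)$ describes a time interval of length $\ell$ in which the clocks run at the rates $r$ and the lines deliver $v$. On line $i$ it *demands* the pair $(v_i,r_i\ell)$, which is a value together with its length on clock $i$. It *supplies* the pair $((Dv)_i,r_i\ell)$.

Give the events $(\alpha w,r,\ell)$, $\alpha,\ell>0$, the measure
$$\mathcal Q=\mu(dw,dr)\,\alpha^{-p-1}d\alpha\,\ell^{-2}d\ell.$$
Let $\Omega$ be a Borel set of pairs $(u,z)$ with $u\ne0$. The function
$$V(u)=\iint\mathbf 1_\Omega(\alpha u,z)\,\alpha^{-p-1}z^{-2}\,d\alpha\,dz$$
is positively homogeneous of degree $p$. For this $V$, (A.1) says that
$$\mathcal Q(\text{demand on line }i\in\Omega)\le\mathcal Q(\text{supply on line }i\in\Omega). \tag{A.2}$$

Keep only the events with $\alpha,\ell\in[1,H]$. Over them, $\int|v|^p\ell\,d\mathcal Q=\log^2H$. Give a pair $(u,z)$ the weight $|u|^pz$, and let $\Omega_H=\{1\le|u|\le H,\ 1\le z\le H\}$.

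For fixed $(w,r)$, the weighted demand and supply have constant densities in $(\log\alpha,\log\ell)$, bounded uniformly in $(w,r)$. When such a density is nonzero, the parameters mapped into $\Omega_H$ form a fixed translate of the square $[0,\log H]^2$. By dominated convergence, the kept demands outside $\Omega_H$ and the discarded supplies inside $\Omega_H$ have total weight $o(\log^2H)$. By (A.2), the positive part of kept demand minus kept supply then has weight $o(\log^2H)$ as well.

Take $H$ large. Cut the bounded range of the pairs into small product boxes whose boundaries are null for the kept demand and supply. Choose a finite list $\mathcal F$ of kept events whose empirical distribution is close to the normalized restriction of $\mathcal Q$.

For each line, and in each box, match as many demands as possible with distinct supplies. If the demand of event $a$ is matched, write $\pi_ia$ for its supplier and put $\beta_i(a)=1$. Otherwise put $\beta_i(a)=0$.

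An event has the same coordinate $z=r_i\ell$ in its demand and in its supply. So $\pi_i$ extends to a permutation of $\mathcal F$ that preserves the partition interval containing $z$. Change each $r_i(a)$ slightly so that $r_i(a)\ell(a)$ depends only on that interval.

Write $\|v\|_{\mathcal F}^p=\sum_a\ell(a)|v(a)|^p$. Given $\eta>0$, choosing first $H$, then the boxes, then $\mathcal F$, we obtain
$$|r_i(a)-1|\le\varepsilon_1,\qquad r_i(\pi_ia)\ell(\pi_ia)=r_i(a)\ell(a), \tag{A.3}$$
$$\big\|v_i-\beta_i\cdot\big((Dv)_i\circ\pi_i\big)\big\|_{\mathcal F}\le\eta\|v\|_{\mathcal F}. \tag{A.4}$$
Indeed, matched values lie in a common small box, and the unmatched demands have small relative weight.

By (A.3), composition with $\pi_i$ has norm bounded independently of $\mathcal F$. For small $\eta$, (A.4) therefore gives $0<\|v\|_{\mathcal F}\le c\|Dv\|_{\mathcal F}$.

**Step 3: an exact recursion.** Rescale the durations so that $\sum_a\ell(a)=\Delta$. Multiply the rates of clock $i$ by a common factor close to one, so that
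$$k_i=\tau_i\Big/\sum_ar_i(a)\ell(a)$$
is an integer. A small $\Delta$, depending only on the delays, $\varepsilon_1$ and $\varepsilon_2$, keeps $|r_i(a)-1|\le\varepsilon_2$. The $k_i$ are bounded independently of $N$ and $\eta$.

Put $Y^l=Dv$ for $l<0$, and
$$Y^l(a)=D\,\mathrm{col}\big(\beta_i^l(a)\,Y_i^{l-k_i}(\pi_ia)\big),\qquad0\le l\le N.$$
For $\beta_i^l=\beta_i$, induction with (A.4) gives $\|Y^N-Dv\|_{\mathcal F}\le c_N\eta\|v\|_{\mathcal F}$. Fix $\eta$ so small that
$$\|Y^N\|_{\mathcal F}\ge\tfrac12\|Dv\|_{\mathcal F}. \tag{A.5}$$

The function $Y^N$ is affine in each single coefficient $\beta_i^l(a)\in[-1,1]$. By convexity of the norm, these coefficients can be moved to $\pm1$ one at a time while preserving (A.5).

Now split every event $a$ into two events $(a,\sigma)$, $\sigma=\pm1$, of half the duration. Put $Y^l(a,\sigma)=\sigma Y^l(a)$ and $\pi_i^l(a,\sigma)=(\pi_ia,\sigma\beta_i^l(a))$. On the doubled list $\mathcal F'$,
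$$Y^l(b)=D\,\mathrm{col}\big(Y_i^{l-k_i}(\pi_i^lb)\big),\qquad0\le l\le N, \tag{A.6}$$
and each permutation $\pi_i^l$ preserves $r_i\ell$.

**Step 4: the clocks.** Apply Lemma 3 to the group of permutation matrices of $\mathcal F'$ and the elements $\pi_i^l$, with a tolerance $\eta_0<1$. Then (5) is an equality of permutations.

Divide every slot into cells $(b,a)$, with $b\in\mathcal F'$ and $1\le a\le q$, in lexicographic order. Cell $(b,a)$ carries the event $g_a(b)$ and has length $\ell(g_a(b))/q$. Let $\theta_i$ be a clock whose rate on each cell is the rate $r_i$ of its event. Then $\theta_i(t+k_i\Delta)=\theta_i(t)+\tau_i$.

For $0\le l\le N$, match cell $(b,a)$ of slot $l$ with cell $(b,\varphi_i^l(a))$ of slot $l-k_i$, whenever $\varphi_i^l(a)$ is defined. This matching is increasing. It sends a cell carrying an event $b'$ to a cell carrying $\pi_i^lb'$, which has the same $\theta_i$-length. It covers a fraction at least $1-\eta_0$ of the $\theta_i$-length of the slot.

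Choose $\delta$ so that $(1+\varepsilon_2)(1+\delta)^{N+1}\le1+\varepsilon'$ and $(1-\varepsilon_2)(1-\delta)^{N+1}\ge1-\varepsilon'$. Lemma 5, applied in the coordinate $\theta_i$, gives a map $f_i$ from slot $l$ onto slot $l-k_i$. The slope of $\theta_i\circ f_i\circ\theta_i^{-1}$ is within $\delta$ of one, and $f_i$ follows the matching outside a set of measure $O(\eta_0/\delta)$. On later slots put $f_i(t)=t-k_i\Delta$.

Let $t_i=\theta_i$ on $t\le0$ and extend by (4). The slope of $t_i\circ\theta_i^{-1}$ lies between $(1-\delta)^{N+1}$ and $(1+\delta)^{N+1}$, so the drift is at most $\varepsilon'$.

Finally, let $\hat y=Y^l(b')$ on each cell of slot $l\le N$ that carries $b'$. The $L^p$ norm of $\hat y$ on slot $l$ is $\|Y^l\|_{\mathcal F}$. By (A.6), the residual $\hat y-DW\hat y$ vanishes on $[0,(N+1)\Delta]$ outside a set of measure $O(\eta_0/\delta)$. It is bounded independently of $\eta_0$, so its $L^p$ norm tends to zero with $\eta_0$.

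By the method of steps, the solution with the initial state of $\hat y$ is then arbitrarily close to $\hat y$ in $L^p(0,(N+1)\Delta)$. Its initial norm is at most a constant times $\|Dv\|_{\mathcal F}$, because the $k_i$ are bounded. By (A.5), its norm at time $(N+1)\Delta$ is at least a constant times $\|Dv\|_{\mathcal F}$. Neither constant depends on $N$. $\square$
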